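# Relevance Maps as a Learning Oracle for Deep ReLU Networks: Reconstruction from the Poles of the Relevance Flow and Separation from Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation can reveal more about a model than the prediction it accompanies. For gradients the gain is only polynomial, so networks that are hard to learn from predictions remain hard. We show that for LRP-γ, a standard rule of Layer-wise Relevance Propagation, the gain can be exponential, and that ReLU networks of arbitrary depth become learnable in polynomial time. On one linear region the relevance map is a rational function with one pole per active neuron. The residue at that pole isolates the backward paths through the neuron, and its direction determines the neuron's incoming weights. For almost all weights, this gives an exact reconstruction of the whole active network, including its depth, from queries in an arbitrarily small neighbourhood of one input. The input need only leave four nodes active in each layer and give each active neuron a negative contribution. When the active widths are comparable, the number of queries is linear in the number of neurons, which is optimal. Joining such reconstructions gives a polynomial-time learner for every distribution on these inputs. We prove two separations from prediction and gradient queries: an unconditional exponential one for exact recovery, and one for learning, assuming one-way functions. The answers to the queries are assumed exact, or accurate to polynomially many bits.

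## 1 Introduction

Trained networks are often offered through an interface that keeps their weights secret, and the same interface is increasingly expected to justify its answers. Each justification is further information about the weights. Its value is a question of learning theory: which networks can be learned, and at what cost, by a user who receives an explanation with each prediction?

Two sources of information have been studied. From *predictions*, polynomial-time algorithms are known for one hidden layer (Chen et al., 2021) and, under general position and width conditions, for two (Daniely and Granot, 2023). Deeper networks are attacked by locating the kinks of each neuron (Rolnick and Kording, 2020; Carlini et al., 2020; Canales-Martínez et al., 2024). These attacks must contend with unknown signs, rank-deficient layers (Liu et al., 2025) and neurons that almost never switch (Ito et al., 2025). In general the task is cryptographically hard, because deep networks compute pseudorandom functions (Valiant, 1984; Goldreich et al., 1986).

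The theory of learning from *explanations* began with Milli et al. (2019); Oksuz et al. (2026) survey later attacks. Milli et al. recover one hidden layer of $h$ linearly independent neurons from $O(h\log h)$ gradients. They ask what happens at greater depth, and whether useful explanations can resist reconstruction. Away from the kinks, a gradient in dimension $d$ is obtained from $d+1$ predictions, so its advantage is polynomial. The same holds for any explanation computed from polynomially many evaluations of the model. This leaves a basic form of their question open: *is the advantage of the explanations in actual use always polynomial, or can one of them make deep networks learnable?* Layer-wise Relevance Propagation (LRP; Bach et al., 2015) escapes the simulation argument, since it depends on the implementation of the function (Sundararajan et al., 2017). We know of no earlier reconstruction guarantee for it, apart from the rule LRP$_0$, which is a gradient.

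This paper settles the question with the rule LRP-γ (Montavon et al., 2019). The starting point is the description of LRP by Gibaru and Nyiri (2026) as a Markov flow on the backward paths of the active graph. They show that the mass of the paths through a hidden node factors into a backward relevance and a forward potential, and that these masses add up over each cut. With the weights in hand, they use this to tell which units carry the evidence of a region. We use it in the opposite direction. The paths through a node are exactly those divided by the normalizing constant of that node, so an outside observer can isolate them as a residue. Reading a network from the poles of an analytic continuation is an idea of Fefferman (1994), who used it to prove identifiability of sigmoidal networks. Here the function itself is locally affine, and the poles are created by the explanation.

Section 2 defines relevance queries, derives the rational form of the map, and shows that its poles are in general position for almost all weights. Section 3 reconstructs an active network of $N$ neurons, with widths between $m$ and $n$ and at least $m$ inputs, from $O(Nn/m)$ queries that cross no kink. It also proves a matching lower bound. Section 4 derives the distribution-free learner and the two separations, and Section 5 discusses the limits of the results. The proofs are in the appendices.

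## 2 Relevance queries on ReLU networks

We first fix the model and the oracle (Section 2.1). We then write the oracle's answers as a rational function (Section 2.2) and state the property of its poles on which the algorithm rests (Section 2.3).

### 2.1 Setting

A network has an input layer $V_0=\{1,\dots,d\}$, hidden layers $V_1,\dots,V_L$ and an output node $o$. Consecutive layers are fully connected. A bias node $0$, of value $x_0=1$, feeds the hidden nodes and $o$, with weights $w_{0,v}=b_v$. The contributions, the hidden values and the output are
$$
z_{u,v}=w_{u,v}x_u,\qquad x_v=\Big(\sum_u z_{u,v}\Big)^+,\qquad f(x)=\sum_u z_{u,o}.
$$
We write $s$ for the number of nodes, and $E\le s^2$ for the number of non-bias edges that enter a hidden node. The *hidden weights* are the weights and biases of the hidden nodes. A public parameter $\gamma>0$ is fixed throughout.

**Definition 2.1.** At a hidden node $v$ with $x_v>0$, let
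$$
\rho_{u,v}=z_{u,v}+\gamma z_{u,v}^+,\qquad K_{u,v}=\frac{\rho_{u,v}}{\sum_t\rho_{t,v}},
$$
where the sum includes the bias. The relevances are $\mu_u=z_{u,o}$ for $u\in V_L$, and
$$
\mu_u=\sum_{v\in V_{l+1}:\,x_v>0}K_{u,v}\,\mu_v\qquad(u\in V_l,\ l<L).
$$
A *relevance query* at $x$ returns $f(x)$ and the input relevances $\mu_1,\dots,\mu_d$.

This is LRP-γ on the hidden layers with LRP$_0$ on the logit. The oracle shows no hidden value and no hidden relevance. Its answers do not change if we permute a hidden layer. Nor do they change if we multiply the incoming weights and bias of a hidden node by $c>0$ and divide its outgoing weights by $c$. Recovery *up to symmetry* means recovery up to these operations.

**Definition 2.2.** An input $\bar x$ is *regular* if none of its coordinates and none of the hidden pre-activations vanishes. Its *cell* is the open set of inputs at which all these quantities have the same signs as at $\bar x$. Let $A_0=V_0$, let $A_l$ be the set of nodes of $V_l$ with positive value at $\bar x$, and let $A=A_1\cup\dots\cup A_L$. The *active network* is obtained by deleting the hidden nodes outside $A$.

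A regular input is *admissible* if every node of $A$ receives a negative contribution, possibly from its bias, and
$$
m(\bar x):=\min_{0\le l\le L}|A_l|\ \ge\ 4 .
$$

Admissibility is typical of wide networks. Take $d\ge4$, hidden widths $h\ge16$, and independent weights and biases with symmetric densities. Given the previous layer, each node is active with probability $1/2$, and its nonzero contributions have independent uniform signs. By Hoeffding's inequality and a union bound, a fixed input with nonzero coordinates is admissible, with $m(\bar x)\ge\min(d,h/4)$, except with probability at most $Le^{-h/8}+Lh\,2^{-\min(d,h/4)}$.

### 2.2 The relevance map as a rational function

Fix a regular $\bar x$. For $v\in A_l$ and $u\in A_{l-1}\cup\{0\}$, let $\theta_{u,v}=1+\gamma$ if $z_{u,v}>0$ at $\bar x$, and $\theta_{u,v}=1$ otherwise. Put $\omega_{u,v}=\theta_{u,v}w_{u,v}$. Define affine functions on all of $\mathbb R^d$ by $a_0=1$, $a_i(x)=x_i$ at the inputs, and
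$$
a_v=\sum_{u\in A_{l-1}\cup\{0\}}w_{u,v}\,a_u,\qquad p_v=\sum_{u\in A_{l-1}\cup\{0\}}\omega_{u,v}\,a_u\qquad(v\in A_l).
$$
Let $\Omega_l=(\omega_{u,v})_{u\in A_{l-1},v\in A_l}$, $D_l=\operatorname{diag}(a_v/p_v)_{v\in A_l}$ and $w_o=(w_{u,o})_{u\in A_L}$. Set
$$
P_0=I_d,\qquad P_l=\Omega_1D_1\cdots\Omega_lD_l,\qquad F=P_Lw_o .
$$
For $v\in A_l$, the *forward potential* $Q_v$ is column $v$ of $P_{l-1}\Omega_l$. The *backward factor* $B_v$ is entry $v$ of $\Omega_{l+1}D_{l+1}\cdots\Omega_LD_Lw_o$. Thus column $v$ of $P_l$ is $a_vQ_v/p_v$.

**Proposition 2.3.**

(i) On the cell of $\bar x$, we have $p_v>0$ and $\mu_v=a_vB_v$ for $v\in A$, and $\mu_i=x_iF_i(x)$ at the inputs.

(ii) For every $1\le l\le L$,
$$
F=\sum_{v\in A_l}\frac{a_vB_v}{p_v}\,Q_v . \tag{1}
$$
The denominators in $Q_v$ come from layers below $l$, and those in $B_v$ from layers above $l$.

(iii) Each entry of $F$, $P_l$, $Q_v$ or $a_vB_vQ_v$ becomes a polynomial of degree at most $|A|$ when multiplied by the product of the $p_u$ that occur in it.

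See Appendix A.1 for the proof. Parts (i) and (ii) are the modified backward pass and the cut identity of Gibaru and Nyiri (2026, Corollaries 3.5 and 4.1), written for this rule. Multiplied by $x_i$, coordinate $i$ of a term of (1) is their signed mass of the paths that cross $v$ and end at $i$. We continue this identity outside the cell, to the hyperplanes $p_v=0$.

As an illustration, take $\gamma=1$, $\bar x=(1,1)$, and one hidden layer with pre-activations $2x_1-x_2+1$ and $-x_1+x_2+1$, summed at the output. Near $\bar x$ the function is $x_1+2$, which does not disclose the two neurons. On the line $(1+t,1)$, however,
$$
F=\frac{2+2t}{5+4t}\begin{pmatrix}4\\-1\end{pmatrix}+\frac{1-t}{3-t}\begin{pmatrix}-1\\2\end{pmatrix}.
$$
Five values near $t=0$ determine this function. Its pole $t=-5/4$ has a residue parallel to $(4,-1)$. The affine function with this gradient that vanishes at $(-1/4,1)$ is $4x_1-x_2+2$, and positivity at $\bar x$ fixes its sign. Halving the positive coefficients returns the first neuron.

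### 2.3 Separated poles

Let $H_v=\{p_v=0\}$. For $S\subseteq A$, let $H_S^\circ$ be the set of $y\in\mathbb R^d$ such that $\{v\in A:p_v(y)=0\}=S$. We write $H_v^\circ$ when $S=\{v\}$.

**Definition 2.4.** Let $m\ge4$. The poles at $\bar x$ are *$m$-separated* if the following hold.

(a) Each $A_l$ has at least two nodes, and all weights between active hidden nodes are nonzero.

(b) For each $S\subseteq A$ with $1\le|S|\le m$, there is $y\in H_S^\circ$ at which the vectors $a_u(y)Q_u(y)$ are linearly independent. Here $u$ ranges over the nodes of $S$ in the lowest layer that $S$ meets.

(c) For each $v\in A$, the function $B_v$ is not identically zero on $H_v^\circ$.

**Theorem 2.5.** For each architecture there is a nonzero polynomial $\Pi$ in the hidden weights, of degree $2^{O(s^2)}$, with the following property. Call a network *generic* if $\Pi\ne0$ at its hidden weights and $w_{u,o}\ne0$ for all $u\in V_L$. Then, in a generic network:

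(i) the poles at every admissible input $\bar x$ are $m(\bar x)$-separated;

(ii) the hidden weights are nonzero, and the $E$ numbers $w_{u,v}|b_u|/|b_v|$ are pairwise distinct, with the convention $b_u=1$ at the inputs.

The proof is in Appendix A.2. We shall often use the Schwartz–Zippel lemma (Schwartz, 1980). It states that a nonzero polynomial of degree $k$ vanishes with probability at most $k/M$ when its variables are independent and uniform on sets of size $M$. Suppose then that the hidden weights are perturbed on a grid of $2^{O(s^2)}/\eta$ points, of any positive diameter. If the output weights are nonzero, the network becomes generic with probability at least $1-\eta$. Genericity is therefore compatible with polynomial bit length.

## 3 Reconstruction from the poles

By (1), the residue of $F$ along $H_v$ is parallel to $Q_v$. All the layers above $v$ enter only through a scalar. Section 3.1 shows that this direction reveals both the layer of $v$ and its weights. Section 3.2 gives the algorithm, and Section 3.3 the lower bound.

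### 3.1 The residue of a node

Suppose that the first $l$ layers are known, and with them $P_l$. For a node $v$ above layer $l$ and a point $y\in H_v^\circ$, a nonzero residue at $y$ determines the subspace
$$
C_{l,v}(y)=\{c\in\mathbb R^{A_l}:\ P_l(y)\,c\in\mathbb R\,Q_v(y)\}.
$$
If $v\in A_{l+1}$, this subspace contains the vector $(\omega_{u,v})_{u\in A_l}$. After a narrow layer it is much larger, since $P_l(y)$ has a kernel. That kernel moves with $y$, however, and a few points remove it.

**Proposition 3.1.** Let the poles be $m$-separated, let $v\in A_j$ and $0\le l<j$, and let $C$ be a subspace of $\mathbb R^{A_l}$. There is a polynomial $g$ of degree at most $|A|^2$, not identically zero on $H_v$, such that for every $y\in H_v^\circ$ with $g(y)\ne0$:

(i) $\dim\big(C\cap C_{l,v}(y)\big)\le\max(1,\dim C-m+2)$, and this dimension is at most $1$ if $l=0$;

(ii) $C\cap C_{l,v}(y)=\{0\}$ if $\dim C\le1$ and $j\ge l+2$.

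Appendix B.1 contains the proof.

### 3.2 The reconstruction theorem

**Theorem 3.2.** Let $4\le m\le n\le N$. Let $\bar x$ be a regular input with $m$-separated poles, with at most $n$ active nodes in each hidden layer and at most $N$ in all. Let the cube $\|x-\bar x\|_\infty\le\delta$ lie in its cell. There is a randomized algorithm, given $\bar x,\gamma,m,n,N,\delta$ and $\eta>0$, with the following properties.

(i) It makes at most $24Nn/m$ non-adaptive relevance queries, all in the cube. With probability at least $1-\eta$, it returns the active network at $\bar x$ up to symmetry, including its depth and widths.

(ii) If the weights, $\gamma$, $\bar x$ and $\delta$ are rationals of bit length at most $\tau$, its running time is polynomial in $d$, $N$, $\tau$ and $\log(1/\eta)$.

The proof is in Appendix B.2. For real weights, (i) is understood with exact arithmetic and root finding. With $r=\lceil n/(m-2)\rceil+1$, the algorithm is as follows.

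1. Draw directions $\xi_1,\dots,\xi_r$ at random. Along each $\xi_j$, and each $\xi_1+\xi_j$ with $j\ge2$, make $2N+1$ queries on the line through $\bar x$ and interpolate $F$.
2. Compute the poles and residues on each line. Use the lines $\xi_1+\xi_j$ to group the poles that belong to the same node.
3. For $l=0,1,\dots$, intersect the $r$ subspaces $C_{l,v}$ of each node not yet placed. A nonzero intersection places $v$ in layer $l+1$ and gives its weights.
4. Read the output weights from the residues of the last layer.

There is no search over signs, because $p_v(\bar x)>0$. Whether a neuron ever switches plays no role.

The theorem fails at both ends of the range of $\gamma$. For $\gamma=0$, $F$ is the gradient, which is constant on the cell. The limit $\gamma\to\infty$ is LRP$_{z^+}$, for which the inhibitory weights of $v$ enter $F$ only through the $d+1$ coefficients of $a_v$. They cannot be recovered near $\bar x$ when there are more than $d+1$ of them.

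### 3.3 The number of queries is optimal

**Proposition 3.3.** Let $d=m\ge4$, and take $L\ge2$ hidden layers of width $n\ge m$, so that $N=Ln$. Let $\Theta$ be a nonempty open set of parameters for which $\bar x=(1,\dots,1)$ is admissible and all nodes are active. Consider any measurable algorithm, possibly adaptive and randomized, that makes at most $Nn/(3m)$ relevance queries anywhere in $\mathbb R^d$. For almost every network in $\Theta$, it recovers the network up to symmetry with probability zero.

The proof, a dimension count, is in Appendix B.3. One such set $\Theta$ consists of the weights near $1$ and the biases near $-1$. For $L$ active layers of width $h=d$, the query complexity is thus $\Theta(Lh)$.

## 4 Learning from relevance queries

We now join the active networks found at several inputs (Section 4.1), and compare the result with what predictions and gradients allow (Section 4.2). In this section $\gamma$ is rational.

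### 4.1 Distribution-free learning

In each round of the online protocol, the learner receives an input $x$, predicts $f(x)$ without making queries, and is told the true value. It may then make queries. Any prediction other than the exact value is a mistake.

**Theorem 4.1.** Let the network be generic, and let its weights, $\gamma$ and the inputs have bit length at most $\tau$. The learner knows $s$ and $\tau$, but not the architecture. It can achieve the following, with all its queries within any prescribed distance $\delta$ of the inputs it has received. Its time per input is polynomial in $s$, $\tau$, $\log(1/\delta)$ and $\log(1/\eta)$, and in (iii) also in $\log(1/p)$.

(i) On every sequence of admissible inputs, it makes fewer than $2E$ mistakes, with probability at least $1-\eta$.

(ii) For every distribution $\mathcal D$ on admissible inputs, it finds, from $O(E\varepsilon^{-1}\log(s/\eta))$ examples and with probability at least $1-2\eta$, a polynomial-time hypothesis $\hat f$ such that $\Pr_{\mathcal D}[\hat f\ne f]\le\varepsilon$.

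(iii) Suppose moreover that every set of at most three hidden nodes is simultaneously active with probability at least $p$ under $\mathcal D$. Then $\lceil p^{-1}\log(s^3/\eta)\rceil$ reconstructions give the entire network up to symmetry, with probability at least $1-2\eta$.

See Appendix C.1 for the proof. Merging partial views of a neuron is a device of Carlini et al. (2020). The additional difficulty in (i) is that an edge is seen only when both of its ends are active, so the edge that silences a neuron may never be seen. The hypothesis treats every missing edge as a veto.

For $L$ layers of width $h$ with $m(x)=\Omega(h)$ on the support of $\mathcal D$, part (iii) takes $O(Lh\,p^{-1}\log(s/\eta))$ queries.

### 4.2 Separation from predictions and gradients

A *gradient query* at $x$ returns $f(x)$ and $\nabla f(x)$, with any convention at the kinks.

**Theorem 4.2.** Let $d\ge4$.

(i) There are generic networks $f_\sigma$, $\sigma\in\{1,2\}^d$, with two hidden layers, $O(d)$ nodes and polynomial bit length, each of which is recovered entirely from $O(d)$ relevance queries in polynomial time. For uniform $\sigma$, any algorithm making $q$ gradient queries anywhere in $\mathbb R^d$ outputs the function $f_\sigma$ with probability at most $(q+1)2^{-d}$.

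(ii) Assume that one-way functions exist. Let $\mathcal X$ be the set of points within sup-distance $1/10$ of $\{1,2\}^d$. There is a family of generic networks, of polynomial size and bit length, for which every point of $\mathcal X$ is admissible. On this family, no polynomial-time learner with gradient queries in $\mathcal X$ achieves a polynomial mistake bound, with probability $2/3$, on every sequence from $\{1,2\}^d$. The learner of Theorem 4.1 does so with relevance queries in $\mathcal X$.

Appendix C.2 gives the proof. The two sources of hardness, a hidden spike (as in Jagielski et al., 2020) and a pseudorandom function, are classical. The point is that both can be placed inside the class that relevance queries learn. This is possible because Theorem 2.5 allows arbitrary nonzero output weights, which we choose to cancel everything that $f$ would otherwise reveal. The lower bounds extend to every explanation computed from polynomially many values or gradients of $f$ in the stated domain.

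## 5 Conclusion

The factorization of the relevance flow at a hidden node can be observed from outside the network, as a residue of the map on the inputs. One linear region then determines the whole active network, at any depth and with an optimal number of queries. Generic networks are learnable under every distribution on admissible inputs. The advantage of a standard explanation over predictions is therefore not bounded by any polynomial.

Two matters remain open. The first is precision. The exact answers are rationals of polynomial bit length, so continued fractions recover them from polynomially many correct bits. But the algorithm extrapolates beyond the cell, and we prove nothing for fixed floating-point precision or for noisy maps. The second is scope. We have treated fully connected networks and LRP-γ without a stabilizer. Convolutions, skip connections, LRP$_{\alpha,\beta}$ and inputs that are not admissible are not covered.

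## A Proofs for Section 2: Relevance queries on ReLU networks

### A.1 Proof of Proposition 2.3

On the cell, inactive nodes make no contribution and receive no relevance. Induction on the layers gives $x_v=a_v(x)$ and $\rho_{u,v}=\omega_{u,v}a_u(x)$ on the active network. Hence $K_{u,v}=\omega_{u,v}a_u/p_v$, with $p_v\ge a_v>0$.

On $A_L$ we have $\mu_u=a_uw_{u,o}=a_uB_u$. If $\mu_v=a_vB_v$ on $A_{l+1}$, then for $u\in A_l$,
$$
\mu_u=a_u\sum_{v\in A_{l+1}}\omega_{u,v}\frac{a_v}{p_v}B_v .
$$
This equals $a_uB_u$ for $l\ge1$, and $x_uF_u$ for $l=0$, which proves (i).

Part (ii) is the product defining $F$, expanded at the factor $D_l$. Each entry in (iii) is a sum over paths, and each path contributes a constant times a product of ratios $a_u/p_u$ over distinct nodes. In $a_vB_vQ_v$, the factor $a_v$ takes the place of the ratio at $v$. Clearing the denominators gives degree at most $|A|$. ∎

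### A.2 Proof of Theorem 2.5

Fix sets $A_l\subseteq V_l$, with $A_0=V_0$ and $m=\min_l|A_l|\ge4$. Fix constants $\theta_{u,v}\in\{1,1+\gamma\}$ such that, for each $v\in A$, they are not all equal on the edges entering $v$, bias included. Every admissible input yields such data, since each of its active hidden nodes has both a positive and a negative contribution. With $\theta$ held fixed, we let the hidden weights $(w,b)$ of the active network be free real variables.

Fix $S\subseteq A$ with $1\le|S|\le m$, and let
$$
Z=\{(w,b,y):\ p_v(y)=0\ \text{ for all } v\in S\}.
$$
These equations can be solved for the biases of $S$, layer by layer. So $Z$ is polynomially parametrized by $w$, $y$ and $(b_v)_{v\notin S}$. We check that none of the following functions vanishes identically on $Z$.

1. *The functions $p_v(y)$ and $a_v(y)$, for $v\in A\setminus S$.* Each is a nonzero multiple of the free variable $b_v$, plus terms that do not involve it.

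2. *The function $a_v(y)$, for $v\in S\cap A_l$.* On $Z$,
$$
a_v(y)=\sum_{u\in A_{l-1}}\Big(1-\frac{\theta_{u,v}}{\theta_{0,v}}\Big)w_{u,v}\,a_u(y).
$$
At least one bracket is nonzero. The $w_{u,v}$ are free variables absent from the $a_u(y)$, which are nonzero by induction on $l$.

3. *Some $|S|\times|S|$ minor $\Delta$ of $(\nabla p_v)_{v\in S}$.* The layers are fully connected and have at least $|S|$ nodes. So there are vertex-disjoint paths from distinct inputs $i(v)$ to the nodes $v\in S$. Give weight $1$ to their edges and $0$ to the other non-bias edges. Then $\nabla p_v$ is a positive multiple of $e_{i(v)}$.

4. *Some maximal minor of $(Q_u(y))_{u\in U}$, where $U$ is the part of $S$ in its lowest layer.* These vectors do not involve the biases of $S$. Take the weights of item 3, all free biases equal to $1$, and $y=(1,\dots,1)$. All $a_t(y)$ and $p_t(y)$ in the layers below $U$ are positive, and $Q_u(y)$ is a positive multiple of $e_{i(u)}$.

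5. *When $S=\{v,t\}$ with $v\in A_l$, $l<L$ and $t\in A_L$: the entry $T_{v,t}(y)$ of $\Omega_{l+1}D_{l+1}\cdots D_{L-1}\Omega_L$.* By items 1 and 2, choose $y$ and the parameters up to layer $l$ so that $a_u(y)\ne0$ for all $u\in A_l$. Above that layer, set the free biases to $1$ and choose the weights successively so that every $w_{u,u'}a_u(y)$ is positive. Then $a_v(y)T_{v,t}(y)$ is a nonempty sum of positive path masses.

Clear the denominators in items 4 and 5, which are products of $p_u$ with $u\notin S$. Let $\Gamma(w,b,y)$ be the product of all the polynomials so obtained. It is nonzero at some point $(w^*,b^*,y^*)$ of $Z$.

Freeze the coordinates of $y$ not used by $\Delta$ at their values in $y^*$. Solve the equations $p_v(y)=0$, $v\in S$, for the other coordinates by Cramer's rule. This gives a rational map $y(w,b)$ with denominator $\Delta$, and $y(w^*,b^*)=y^*$. Therefore
$$
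\Delta^{1+\deg\Gamma}\,\Gamma\big(w,b,y(w,b)\big)
$$
is a nonzero polynomial in $(w,b)$. Its degree is polynomial in $s$, because $a_v$ and $p_v$ have degree at most $L+1$ in $(w,b,y)$. Wherever it is nonzero, $y(w,b)$ lies in $H_S^\circ$ and all the functions of items 1–5 are nonzero there.

Let $\Pi$ be the product of the following factors:

- these polynomials, over the $2^{O(s^2)}$ choices of $(A,\theta,S)$;
- all the hidden weights;
- the polynomials $w_{u,v}^2b_u^2b_{v'}^2-w_{u',v'}^2b_{u'}^2b_v^2$, over the pairs of distinct non-bias edges entering hidden nodes.

Then $\Pi\ne0$ gives part (ii), and conditions (a) and (b).

It remains to check (c). For $v\in A_L$, we have $B_v=w_{v,o}\ne0$. Otherwise, pick $t\in A_L$ and take the point $y\in H^\circ_{\{v,t\}}$ constructed above. Since
$$
B_v=\sum_{t'\in A_L}T_{v,t'}\,\frac{a_{t'}}{p_{t'}}\,w_{t',o},
$$
the function $p_tB_v$ extends continuously to $y$, with value $T_{v,t}(y)a_t(y)w_{t,o}\ne0$. The set $H_v^\circ$ is nonempty, hence dense in $H_v$. So $B_v$ is nonzero at points of $H_v^\circ$ near $y$. ∎

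## B Proofs for Section 3: Reconstruction from the poles

### B.1 Proof of Proposition 3.1

For $1\le|S|\le m$, the set $H_S^\circ$ is nonempty by (b). It is the flat $\bigcap_{u\in S}H_u$ minus finitely many proper affine subspaces, and so it is dense in that flat. In particular,
$$
H_S^\circ\subseteq\overline{H_{S'}^\circ}\qquad\text{for }\varnothing\ne S'\subseteq S. \tag{2}
$$

*Part (i).* If $l=0$, then $C_{0,v}(y)=\mathbb RQ_v(y)$ and the claim holds. It also holds if $\dim C\le1$. Otherwise let $q=\min(\dim C,m-1)$. By row reduction, there are a set $U\subseteq A_l$ of size $q$ and vectors $c^u\in C$, $u\in U$, whose restrictions to $U$ form the standard basis. Then
$$
p_u\,P_l\,c^u=a_uQ_u+p_u\sum_{t\in A_l\setminus U}c^u_t\,\frac{a_tQ_t}{p_t}.
$$
Let $y^*$ be the point given by (b) for $S=U\cup\{v\}$. The right-hand sides are continuous at $y^*$, where they take the independent values $a_u(y^*)Q_u(y^*)$. By (2), the vectors $P_l(y)c^u$ are independent at some $y\in H_v^\circ$.

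Let $g$ be a $q\times q$ minor that is nonzero there, with its denominators cleared. Its degree is at most $q|A|\le|A|^2$. At any $y\in H_v^\circ$ with $g(y)\ne0$, the map $P_l(y)$ has rank at least $q$ on $C$. The preimage in $C$ of a line then has dimension at most $\dim C-q+1$, which is the stated bound.

*Part (ii).* We may assume that $C=\mathbb Rc$ with $c\ne0$. Put $T=P_lc$. It suffices to show that $T\wedge Q_v$ is not identically zero on $H_v^\circ$. A $2\times2$ minor, with denominators cleared, then serves as $g$.

Suppose that it is identically zero. Take distinct $t,t'\in A_{j-1}$. Since $l\le j-2$, the functions $T$, $Q_t$ and $Q_{t'}$ have denominators only from layers below $j-1$. We have
$$
Q_v=\sum_{u\in A_{j-1}}\omega_{u,v}\,\frac{a_uQ_u}{p_u},\qquad \omega_{t,v}\ne0 .
$$
Multiplying $T\wedge Q_v=0$ by $p_t$ and using (2), we get $T\wedge a_tQ_t=0$ on $H^\circ_{\{v,t\}}$. By (2) again, this holds on $H^\circ_{\{v,t,t'\}}$. The same is true with $t'$ in place of $t$.

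By (b), $a_tQ_t$ and $a_{t'}Q_{t'}$ are independent at one point of $H^\circ_{\{v,t,t'\}}$, hence on a dense subset of it. A vector parallel to both is zero, so $T=0$ on $H^\circ_{\{v,t,t'\}}$.

If $l=0$, this contradicts $T=c\ne0$. If $l\ge1$, choose $u\in A_l$ with $c_u\ne0$, and let $y^*$ be given by (b) for $S=\{u,t,t',v\}$. The function $p_uT$ extends continuously to $y^*$, with value $c_ua_u(y^*)Q_u(y^*)\ne0$. By (2), $y^*$ is a limit of points where $T=0$. This is a contradiction. ∎

### B.2 Proof of Theorem 3.2

Rescale the active nodes so that $p_v(\bar x)=1$. We recover this representative. Write $\lambda_v=\nabla p_v$, so that
$$
p_v(\bar x+t\xi)=1+t\langle\lambda_v,\xi\rangle .
$$
Condition (b) for singletons shows that the $\lambda_v$ are nonzero and pairwise distinct. When $\langle\lambda_v,\xi\rangle\ne0$, the line of direction $\xi$ meets $H_v$ at
$$
y_v(\xi)=\bar x-\xi/\langle\lambda_v,\xi\rangle .
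$$
Every $y\in H_v$ is of this form, with $\xi=y-\bar x$. So if $g$ has degree $k$ and is not identically zero on $H_v$, then $\langle\lambda_v,\xi\rangle^k g(y_v(\xi))$ is a nonzero polynomial in $\xi$ of degree at most $k$.

*The directions.* Draw $\xi_1,\dots,\xi_r$ independently and uniformly from $\{1,\dots,M\}^d$. We require the following.

1. For each of the $2r-1$ directions $\xi$ in use, the numbers $\langle\lambda_v,\xi\rangle$, $v\in A$, are nonzero and distinct. Thus $y_v(\xi)\in H_v^\circ$.
2. For each such $\xi$ and each $v$, the vector $a_vB_vQ_v$ is nonzero at $y_v(\xi)$.
3. For $j\ge2$, the equality $\langle\lambda_u,\xi_1\rangle+\langle\lambda_v,\xi_j\rangle=\langle\lambda_t,\xi_1+\xi_j\rangle$ holds only when $u=v=t$.
4. For each $v$, each layer $l$ below $v$ and each $j\le r$, the polynomial of Proposition 3.1 for $C=\bigcap_{j'<j}C_{l,v}(y_v(\xi_{j'}))$ is nonzero at $y_v(\xi_j)$.

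Each requirement asks that nonzero polynomials of degree at most $N^2$ do not vanish. For requirement 2, this follows from (b), (c) and Proposition 2.3(iii). For requirement 4, we condition on the earlier directions. There are $O(rN^3)$ polynomials in all, and $r\le4n/m\le N$. By the Schwartz–Zippel lemma, some $M=O(N^6/\eta)$ makes all the requirements hold with probability at least $1-\eta$. Assume that they do.

*Interpolation.* On each line, query at $t_k=k\delta/(4MN)$ for $0\le k\le2N$. These points lie in the cube, and their number is at most $(2r-1)(2N+1)\le24Nn/m$. Dividing $\mu_i$ by $x_i$ gives $F_i$ at these points.

On a line, $F_i=G/J$, where $G$ and $J$ are polynomials of degree at most $N$ and $J(t_k)\ne0$. Find any nonzero pair $(G',J')$ of degree at most $N$ that solves the linear equations $G'(t_k)=F_i(\bar x+t_k\xi)J'(t_k)$. Then $G'J-GJ'$ has degree at most $2N$ and $2N+1$ zeros. Hence $G'/J'=F_i$ on the line.

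By (1) and requirements 1 and 2, the poles of the vector $F$ on the line are exactly the points $t=-1/\langle\lambda_v,\xi\rangle$. They are simple, with residues
$$
\frac{(a_vB_vQ_v)\big(y_v(\xi)\big)}{\langle\lambda_v,\xi\rangle}\ne0 . \tag{3}
$$
Requirement 3 tells which pole on the line $\xi_j$ belongs to the same node as a given pole on the line $\xi_1$. For every node we now have the $r$ points $y_v(\xi_j)$ and the lines $\mathbb RQ_v(y_v(\xi_j))$.

*The layers.* Suppose that layers $1,\dots,l$ are known. For each remaining node $v$, compute $\bigcap_{j\le r}C_{l,v}(y_v(\xi_j))$. By requirement 4 and Proposition 3.1(i), the first $r-1$ intersections bring the dimension down to at most $1$. If $v$ lies above layer $l+1$, the last one brings it to $0$, by Proposition 3.1(ii). If $v\in A_{l+1}$, the intersection contains $(\omega_{u,v})_{u\in A_l}$, which is nonzero by (3), and so it is spanned by this vector.

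This identifies $A_{l+1}$ and gives $c=\kappa(\omega_{u,v})_{u\in A_l}$ for some $\kappa\ne0$. Put $y=y_v(\xi_1)$. The equations $p_v(\bar x)=1$ and $p_v(y)=0$ give
$$
\kappa=\sum_{u\in A_l}c_u\big(a_u(\bar x)-a_u(y)\big),\qquad \omega_{0,v}=-\sum_{u\in A_l}\omega_{u,v}\,a_u(y).
$$
The sign of $\omega_{u,v}a_u(\bar x)$ determines $\theta_{u,v}$, and hence $w_{u,v}$, the bias included.

When no node remains, the last layer found is $A_L$. There $B_v=w_{v,o}$ is the only unknown in (3). Finally, $f(\bar x)$ gives $b_o$. This proves (i).

*Bit complexity.* In terms of the original network, the rescaled weights are $w_{u,v}p_u(\bar x)/p_v(\bar x)$, with $p=1$ at the inputs, the bias node and the output. They have polynomial bit length, and each stage recovers exactly these numbers, so sizes do not compound from layer to layer. The answers, poles, residues and matrices $P_l(y_v(\xi_j))$ also have polynomial bit length, being given by the products of Section 2.2 at points of polynomial bit length.

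The algorithm uses only linear algebra and the factorization of univariate polynomials over $\mathbb Q$, which takes polynomial time (Lenstra et al., 1982). It is stopped at this time bound if the requirements fail. ∎

### B.3 Proof of Proposition 3.3

By Fubini's theorem, it suffices to treat a deterministic algorithm. Suppose that it succeeds on a set $G\subseteq\Theta$ of positive measure. For a fixed query, the answer is a semialgebraic map from the parameters to $\mathbb R^{m+1}$.

Let $Z$ be a semialgebraic set of dimension $k$ in which $G$ has positive $k$-dimensional measure. Outside a subset of smaller dimension, $Z$ is a manifold on which the answer is $C^1$ and of locally constant rank, by $C^1$ cell decomposition (van den Dries, 1998, Chapter 7). The rank theorem and Fubini's theorem then give a semialgebraic subset of one fibre, of some dimension $k'\ge k-m-1$, in which $G$ has positive $k'$-dimensional measure.

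Apply this to the successive queries, starting from the whole parameter space, whose dimension exceeds $N+(L-1)n^2$. For $q\le Nn/(3m)$ queries,
$$
q(m+1)\le\tfrac5{12}Ln^2\le(L-1)n^2 .
$$
We end with a subset of $G$ that has positive measure in a dimension greater than $N$, and on which the algorithm has a single output. But the networks equal to this output up to symmetry form a set of dimension at most $N$. This is a contradiction. ∎

## C Proofs for Section 4: Learning from relevance queries

### C.1 Proof of Theorem 4.1

At an input of bit length $\tau$, the nonzero coordinates and pre-activations have absolute value at least $2^{-\mathrm{poly}(s,\tau)}$. Their Lipschitz constants are at most $2^{\mathrm{poly}(s,\tau)}$. The learner can therefore compute a radius at most $\delta$ for which Theorem 3.2 applies, with $m=4$ and $n=N=s$.

Rescale its output so that $|b_v|=1$ at each hidden node, and call the result the *view* at $x$. We take the true network in the same scaling. By Theorem 2.5(ii), each of the $E$ edges is recognized from one view to another by its weight.

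*The hypothesis.* An *end* is one of these edges together with one of its hidden endpoints, so there are at most $2E$ ends. For $v$ active at $x$, let $T_v(x)$ be the set of ends at $v$ of the edges of the active network. It has at least four elements.

The learner keeps a partition of the ends it has seen. To add a view, it inserts the new ends, and for each active $v$ it merges all classes that meet $T_v(x)$. All ends in a class lie at the same true node. Hence a class has a well-defined layer and bias, and an output weight if it lies in layer $L$. Each seen edge joins an input or a class to a class, and two of these are joined by at most one edge.

The hypothesis is evaluated layer by layer. The inputs are *on*, with values $x_i$. A class is on if two conditions hold:

- it receives a seen edge from every input or class that is on in the previous layer;
- its bias, plus the weighted sum of the values of those inputs or classes, is positive.

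Its value is then this positive number. The prediction is $b_o$ plus the weighted sum over the classes that are on in layer $L$. Before the first view, the prediction is $0$.

*Claim: if adding the view at $x$ would change nothing, the prediction at $x$ is exact.*

In that case each $T_v(x)$ lies in a class $C_v$. We show by induction on the layers that the classes that are on are exactly the $C_v$ with $v$ active, and that $C_v$ has value $x_v$.

If $v$ is active, $C_v$ receives an edge from everything that is on in the previous layer. It therefore computes the pre-activation of $v$, and is on with value $x_v$. Conversely, let a class $C$, lying at a true node $v$, be on. It receives the edges from all the active predecessors of $v$, so it computes the pre-activation of $v$, which must be positive. Thus $v$ is active. The ends of those edges at $v$ belong to both $C$ and $T_v(x)$, so $C=C_v$. This proves the claim.

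*Part (i).* The learner adds a view after each mistake. Count each unseen end as a singleton class. By the claim, and because $|T_v(x)|\ge2$, each added view lowers the number of classes. So there are fewer than $2E$ mistakes, provided that the reconstructions succeed. Running each with failure probability $\eta/(2s^2)$ proves (i).

*Part (ii).* We use the conversion of Angluin (1988). Run the learner on random examples, and return the first hypothesis that survives $\lceil\varepsilon^{-1}\log(2s^2/\eta)\rceil$ consecutive examples. At most $2E$ hypotheses are tried. One with error above $\varepsilon$ survives with probability at most $\eta/(2s^2)$.

*Part (iii).* Add the views at all the sampled inputs, with total failure probability $\eta$. There are at most $s^3$ sets of at most three hidden nodes. With probability at least $1-\eta$, each of them is active in some view. Two ends at the same node involve at most three hidden nodes, so they are seen together and merged. Hence all edges are seen, and the classes are exactly the true nodes. ∎

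### C.2 Proof of Theorem 4.2

*Part (i).* We start from a nominal network. Its first layer consists of the $3d$ nodes $(x_i-1)^+$, $(x_i-2)^+$ and $(4-x_i)^+$. Its second layer has a node $v_0$ with pre-activation
$$
\zeta_\sigma(x)=\sum_i\big[2(x_i-\sigma_i)^++(4-x_i)^++\sigma_i-4\big]-\tfrac14\ \ge\ \|x-\sigma\|_1-\tfrac14 .
$$
It also has $3d$ further nodes, each with pre-activation equal to the sum of the first layer minus $1$.

These further pre-activations are at least $(1+\|x\|_1)/2$ everywhere. We have $\zeta_\sigma(\sigma)=-1/4$. Outside the ball $U_\sigma=\{\|x-\sigma\|_1<1/2\}$, we have $\zeta_\sigma(x)\ge(1+\|x\|_1)/(8d+6)$. At $\bar x=(3,\dots,3)$, every hidden node is active and receives a negative contribution.

Changing each hidden weight by at most $\epsilon\le1$ changes the second-layer pre-activations by $O(d\epsilon)(1+\|x\|_1)$. All the signs above therefore persist when $\epsilon$ is a small multiple of $d^{-2}$. By the Schwartz–Zippel lemma, some such perturbation of polynomial bit length makes $\Pi$ nonzero, together with all maximal minors of the $3d\times(3d+1)$ weight matrix of the second layer. We keep the name $\zeta_\sigma$ for the perturbed pre-activation.

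Give $v_0$ the output weight $1$. Choose the other $3d$ output weights and $b_o$ so that their total contribution is $-\zeta_\sigma$, as an affine function of the first-layer values. This is possible because those nodes are always active and their weight matrix is invertible. By Cramer's rule, the output weights are nonzero and of polynomial bit length. The network is thus generic, and
$$
f_\sigma=\zeta_\sigma^+-\zeta_\sigma=(-\zeta_\sigma)^+ .
$$

At $\bar x$ the whole network is active. Theorem 3.2, with $m=d$, $n=3d+1$ and $N=6d+1$, recovers it from $O(d)$ queries.

On the other hand, $f_\sigma(\sigma)>0$, and $f_\sigma$ vanishes near every point outside $U_\sigma$. The balls $U_\sigma$ are disjoint. Fix the randomness of an algorithm with gradient queries, and run it with all answers equal to zero. Its queries meet at most $q$ balls, and its output equals $f_\sigma$ for at most one $\sigma$. For every other $\sigma$, this run is the true run, and it fails. This proves (i).

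*Part (ii).* If one-way functions exist, there is a keyed family $g_k:\{1,2\}^d\to\{0,1\}$ of polynomial-size circuits that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage (Håstad et al., 1999; Goldreich et al., 1986). Write $g_k$ as a layered circuit of NAND and copy gates, with the key as constants.

Represent each input bit and each gate by the two nodes of
$$
\chi(t)=2\big(t-\tfrac14\big)^+-2\big(t-\tfrac34\big)^+ .
$$
Take $t=x_i-1$ for an input bit, $t=2-\beta-\beta'$ for the NAND of bits $\beta$ and $\beta'$, and $t=\beta$ for a copy. Add to each layer four nodes with bias $1$ and zero weights. On $\mathcal X$, this network evaluates the circuit exactly at the nearest point of $\{1,2\}^d$. The output bit $g$ is a linear function of its last layer, whose width we call $h$.

Add a final hidden layer made of two groups of $h+1$ nodes. The nodes of $R_1$ have pre-activation $g-\frac12$, and those of $R_0$ have pre-activation $\frac12-g$. On $\mathcal X$, all pre-activations have absolute value at least $3/20$, and exactly the group $R_g$ is active in the final layer.

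Now perturb every hidden weight by a negative amount of size at most $2^{-\mathrm{poly}(d)}$, small enough to preserve these signs. Each hidden node has a predecessor that is positive on $\mathcal X$ and had weight zero, so it now receives a negative contribution. Every point of $\mathcal X$ is therefore admissible.

For each group, consider the square matrix whose columns list the incoming weights and the bias of its nodes. By the Schwartz–Zippel lemma, we can choose the perturbation, with polynomial bit length, so that $\Pi$ and the determinants and cofactors of both matrices are nonzero. Set $b_o=0$, and define the output weights by
$$
\sum_{v\in R_\beta}w_{u,v}\,w_{v,o}=0\quad(u\in V_{L-1}),\qquad\sum_{v\in R_\beta}b_v\,w_{v,o}=2\beta-1\qquad(\beta=0,1).
$$
They are nonzero by Cramer's rule, so the network is generic. On $\mathcal X$ it satisfies $f=2g-1$ and $\nabla f=0$. Gradient queries in $\mathcal X$ can thus be answered with an oracle for $g_k$.

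Suppose that a polynomial-time learner using such queries makes at most $B=\mathrm{poly}(d)$ mistakes with probability $2/3$. Run it, within its time bound, on $4B+16$ independent uniform points of $\{1,2\}^d$, and accept if it makes at most $B$ mistakes. With the oracle $g_k$, we accept with probability at least $2/3$.

With a random function, each new point is one at which the oracle has not yet been evaluated, except with total probability $\mathrm{poly}(d)2^{-d}$. At such a point the learner errs with conditional probability at least $1/2$. By Hoeffding's inequality, we accept with probability at most $e^{-2}+o(1)$. This contradicts pseudorandomness.

Finally, Theorem 4.1 with $\delta=1/10$ applies to this family and keeps its queries in $\mathcal X$. ∎
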